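# Sharp Regret Exponents for Cauchy–Gaussian Spectral Mixture Kernels with an Unknown Cauchy Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao, He and Hua proposed Bayesian optimization with a kernel that mixes Gaussian and Cauchy spectral components. Their regret analysis fixes the kernel, whereas their algorithm fits it to the data. Each of their Cauchy components has an envelope $\exp(-2\pi|\gamma\cdot\tau|)$ that varies along one direction $\gamma$. We determine the cost of not knowing this direction, measured by worst-case cumulative regret over reproducing kernel unit balls on the $d$-dimensional cube with Gaussian noise.

With one Cauchy component, at least one Gaussian component and zero frequencies, the minimax regret is $T^{\alpha_d+o(1)}$. The exponent is $3/4$ for $d\le3$, then $13/17$, $7/9$ and $15/19$ for $d=4,5,6$, and $4/5$ for $d\ge7$. It is $3/4$ in every dimension if the kernel is revealed or the Gaussian components are removed.

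For any fixed number of components with frequencies polynomial in $T$, regret $\widetilde O(T^{4/5})$ is attainable. For every $d\ge2$ and $\eta>0$, regret of order $T^{4/5-\eta}$ is forced by one Cauchy component and a constant number of known Gaussian components with polynomially large frequencies.

**Keywords:** Bayesian Optimization, Spectral Mixture Kernel, Minimax Lower Bound

## 1 Introduction

Spectral mixture kernels [2] are attractive because their shape can be learned. Zhang et al. [1] combine Gaussian components, meant for smooth trends, with Cauchy components, meant for rough features, and refit the hyperparameters after each evaluation. For a fixed pure Cauchy kernel, their Proposition 4 gives the regret exponent $(2d^2+2d+1)/(2d^2+2d+2)$. They also suggest that the mixture may behave better in the long run than the pure Cauchy kernel. How small can the regret be when the kernel really has to be learned?

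For a known kernel with maximum information gain $\Gamma_T$, regret $\widetilde O(\sqrt{T\Gamma_T})$ is attainable [3, 4], and corresponding lower bounds are available [5, 6]. Unknown hyperparameters are often inexpensive. An unknown length scale costs only logarithmic factors relative to the UCB guarantee [7], and Meyer and Musco [8] prove a mild overhead for tuning Gaussian spectral mixtures in regression. Unknown smoothness does have a polynomial cost [9], which takes the form of a trade-off between classes with different rates. Bandits with hidden directions have been studied under assumptions that make the directions identifiable [10, 11]. To our knowledge, the best lower bound that earlier work supplies for the classes below is the known-kernel rate $T^{3/4}$.

Here we find the exact exponent, in every dimension, for mixtures with one Cauchy component and zero frequencies. From dimension four onward, the mixture is polynomially harder than its Cauchy component alone. We also show that $4/5$ is the supremum of the exponents over mixtures of fixed size with polynomially bounded frequencies, in every dimension $d\ge2$.

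We borrow three ideas. Hao, Lattimore and Wang [12] obtained lower bounds for sparse linear bandits by making the informative actions expensive. Goldenshluger and Lepski [13] used commuting smoothers to estimate functions with unknown directions. Our planar example uses Pohoata's point–line configuration [14], which builds on [15]. The main new ingredients are a policy matching the intermediate exponents and a trigonometric polynomial with boundedly many terms that confines inexpensive evaluations to that configuration.

## 2 Results

### 2.1 Setting

Let $\mathcal X=[-\frac12,\frac12]^d$. We study the kernel in Eqs. (2) and (11) of [1]:

$$
k(\tau)=\sum_{q=1}^{Q_g}w_q\,e^{-2\pi^2\tau^\top\Sigma_q\tau}\cos(2\pi\mu_q\cdot\tau)+\sum_{q=1}^{Q_c}w'_q\,e^{-2\pi|\gamma_q\cdot\tau|}\cos(2\pi\mu'_q\cdot\tau). \tag{1}
$$

Let $\mathcal F(Q_g,Q_c,F)$ be the union of the unit balls of the reproducing kernel Hilbert spaces of all such kernels with weights in $[0,1]$, $0\preceq\Sigma_q\preceq I$, $|\gamma_q|\le1$ and frequencies of norm at most $F$.

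A policy knows the horizon $T\ge2$, chooses $x_1,\dots,x_T\in\mathcal X$ sequentially, and observes $f(x_t)$ with independent standard Gaussian noise. Write $\operatorname{gap}(x)=\max_{\mathcal X}f-f(x)$ and

$$
R_T^*(\mathcal F)=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\operatorname{gap}(x_t).
$$

Constants $c,C>0$ may depend on $d$, on the numbers of components and on $\eta$ where it appears. The notation $\widetilde O$ also hides powers of $\log((F+2)T)$.

### 2.2 One Cauchy Component

Set $s_d=\min\{1,\max\{0,(d-3)/4\}\}$ and $\alpha_d=(3+s_d)/(4+s_d)$.

| $d$ | $1,2,3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|
| $\alpha_d$ | $3/4$ | $13/17$ | $7/9$ | $15/19$ | $4/5$ |

**Theorem 1** *For all $d\ge1$, $Q_g\ge1$ and $\eta>0$, and all sufficiently large $T$,*

$$
c\,T^{\alpha_d}\le R_T^*\big(\mathcal F(Q_g,1,0)\big)\le C\,T^{\alpha_d+\eta}.
$$

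*The lower bound already holds for the kernels $e^{-2\pi^2|\tau|^2}+e^{-2\pi|\gamma\cdot\tau|}$ with only the unit vector $\gamma$ unknown.*

### 2.3 General Mixtures

**Theorem 2**

*a) For all $d,Q_g,Q_c$ and $F\ge1$,*

$$
R_T^*\big(\mathcal F(Q_g,Q_c,F)\big)\le C\,T^{4/5}\log^{(d+1)/2}(FT).
$$

*b) For all $d\ge2$ and $\eta>0$ there are constants $Q,A$ such that, for all sufficiently large $T$,*

$$
R_T^*\big(\mathcal F(Q,1,T^A)\big)\ge c\,T^{4/5-\eta}.
$$

*In b), the Gaussian frequencies depend on $T$, and every hyperparameter except the Cauchy direction may be revealed to the policy.*

For $d\ge7$, Theorems 1 and 2a determine the rate up to logarithms whenever $Q_g,Q_c\ge1$ and $F$ is at most polynomial in $T$. This includes the default in [1] of six Cauchy components and one Gaussian component.

### 2.4 Benchmarks

The following comparisons follow from standard arguments.

**Proposition 3**

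*a) If the kernel (1) is known, regret $\widetilde O(T^{3/4})$ is attainable on its unit ball. If also $Q_c=0$, regret $\widetilde O(\sqrt T)$ is attainable.*

*b) In every dimension, $R_T^*(\mathcal F(0,1,0))=\Theta(T^{3/4})$. The lower bound holds with a known kernel.*

## 3 Discussion

### 3.1 The Thresholds Three and Seven

An informal calculation explains the table. A Gaussian component can produce an objective that is maximal on a sphere. Its $\epsilon$-optimal set is then a shell of thickness $\sqrt\epsilon$. A Cauchy component can add a bump of height $\epsilon$ on a slab of width $\epsilon^2$ tangent to the sphere. This slab occupies a fraction $\epsilon^{2+(d-3)/4}$ of the shell.

Finding the bump from inside the shell costs regret $\epsilon^{-3-(d-3)/4}$, while searching the whole cube costs $\epsilon^{-4}$. These costs agree at $d=7$. A bump on a flat objective costs $\epsilon^{-3}$, which agrees with the shell cost at $d=3$.

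### 3.2 Scope

Proposition 4 of [1] concerns a random draw from a known Gaussian process. Our bounds are worst-case and do not contradict it. The middle expression in Eq. (9) of [1] is a product over coordinates, which differs from (1) when $d\ge2$. We make no claim about that product kernel, or about the computational efficiency of our policies.

## 4 Conclusion

For the kernel (1), a smooth component can make it expensive to learn the direction of a rough one. The known-kernel exponent $3/4$ then rises, to at most $4/5$ for a fixed number of components with polynomially bounded frequencies. We leave open the exact exponent for $2\le d\le6$ when frequencies are bounded and there are several Cauchy components or a modulated one.

## 5 Method Overview

We state four lemmas here. All proofs are in Appendix A.

### 5.1 The Function Class

**Lemma 4**

*a) Every $f\in\mathcal F(Q_g,Q_c,F)$ is the restriction of a sum of terms $\operatorname{Re}(a(x)e^{2\pi i\mu\cdot x})$, one for each component, with $\mu$ its frequency. For a Gaussian component, the derivatives of $a$ of each order $j\ge0$ are bounded by $C_j$ on $\mathbb R^d$. For a Cauchy component, $a(x)=\phi(\gamma\cdot x)$ with $|\phi|\le C$ and $|\phi(u)-\phi(v)|\le C|u-v|^{1/2}$.*

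*b) For the kernel $e^{-2\pi^2|\tau|^2}\cos(2\pi\mu\cdot\tau)$, every function $e^{-2\pi^2|x|^2}\cos(2\pi\mu\cdot x+\varphi)$ has norm at most one. When $\mu=0$, every polynomial multiple of $e^{-2\pi^2|x|^2}$ has finite norm.*

*c) Let $|\gamma|=1$, $0<\epsilon\le\frac12$ and $h=2\epsilon^2$. For the kernel $e^{-2\pi|\gamma\cdot\tau|}$, the function $b_{z,\gamma}(x)=\epsilon(1-|\gamma\cdot(x-z)|/h)_+$ has squared norm at most $\frac12$.*

### 5.2 Hiding a Slab

**Lemma 5** *Let $G\ge0$ have squared norm at most $\frac12$ for a Gaussian mixture kernel $k_g$. Let $0<\epsilon\le\frac12$ and $h=2\epsilon^2$. Let $(z,\gamma)$ be a random pair with $z\in\mathcal X$, $|\gamma|=1$ and $G(z)\le\epsilon/2$. Suppose that*

$$
\Pr\big(|\gamma\cdot(x-z)|<h\big)\le p\,\big(1+G(x)/\epsilon\big)\qquad\text{for all }x\in\mathcal X, \tag{2}
$$

*where $p\le\frac18$ and $Tp\epsilon^2\le\frac18$. Then every policy has regret at least $\epsilon T/4$ on some function in the unit ball of some kernel $k_g(\tau)+e^{-2\pi|\gamma\cdot\tau|}$ with $|\gamma|=1$.*

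### 5.3 Finding a Slab

The next lemma shows that, up to logarithms, no polynomial trend of bounded degree hides a slab better than the sphere does.

**Lemma 6** *Let $d\le6$. Let $G$ be a polynomial of bounded degree with bounded coefficients, nonnegative on $[-1,1]^d$, and let $0<D,\omega\le C$. There is a set $Y\subset[-1,1]^d\cap\{G\le CD\}$ with*

$$
|Y|\le C\,\omega^{-1}D^{-s_d}\log^{d+1}\!\big(2+1/(\omega D)\big)
$$

*and the following property. For every unit vector $\xi$ and every $y_0\in[-1,1]^d$ with $G(y_0)\le D$, some $y\in Y$ satisfies $|\xi\cdot(y-y_0)|\le\omega$.*

### 5.4 Encoding a Planar Configuration

Let $\vartheta$ be a totally real algebraic integer of degree $n\ge6$. The numbers $2\cos(2\pi/q)$ with $q$ prime provide arbitrarily large degrees. For $a=\sum_{j=0}^{n-1}a_j\vartheta^j\in\mathbb Z[\vartheta]$, write $\|a\|=\max_j|a_j|$. For a large integer $N$, put $H=N^{1/n}$ and define subsets of $\mathbb Z[\vartheta]^2$ by

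$$
Z=\{(a,a^2+u):\ \|a\|\le N,\ \|u\|\le N^2,\ \operatorname{Tr}u=0\},
$$

$$
Z^+=\{(a,b):\ \|a\|\le HN,\ \|b\|\le HN^2,\ \operatorname{Tr}(b-a^2)=0\}.
$$

Let $z(a,b)=(a/N^2,b/N^4)\in\mathbb R^2$. Constants in this construction may depend on $\vartheta$.

**Lemma 7** *For large $N$ there is a trigonometric polynomial $G_0\ge0$ on $\mathbb R^2$ with at most $C$ terms, coefficients bounded by $C$ and frequencies bounded by $CN^{8n^2}$, such that:*

*a) within distance $N^{-3n}$ of each point of $z(Z)$ there is a point where $G_0\le CN^{-2n}$;*

*b) every point of $[-\frac12,\frac12]^2$ where $G_0<N^{-16}/4$ lies within distance $N^{-3n}$ of $z(Z^+)$.*

## Appendix A Technical Proofs

Auxiliary symbols are local to each subsection. We twice use the following *dyadic cover*. The points of a fixed cube at distance at least $\zeta$ from its boundary are covered by $O(\log^d(2/\zeta))$ axis-parallel boxes whose concentric doubles lie in the cube.

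### A.1 Proof of Lemma 4

For a sum of kernels, the squared norm of $f$ is the least sum of squared norms over decompositions of $f$. Apply this rule together with $\cos(u-v)=\cos u\cos v+\sin u\sin v$. A modulated component then consists of the functions $a_1\cos(2\pi\mu\cdot x)+a_2\sin(2\pi\mu\cdot x)$. The squared norm is the least value of $\|a_1\|^2+\|a_2\|^2$, taken in the space of the envelope.

Part a) follows from the reproducing property, because Gaussian spectral moments are bounded and $2-2e^{-2\pi|u-v|}\le4\pi|u-v|$.

For b), the function $e^{-2\pi^2|x|^2}$ is a kernel section of norm one. For the polynomial multiples, expand the middle factor of $e^{-2\pi^2|x|^2}e^{4\pi^2x\cdot x'}e^{-2\pi^2|x'|^2}$.

For c), the squared norm for $e^{-2\pi|u|}$ on $\mathbb R$ is $\frac1{4\pi}\int(\phi'^2+4\pi^2\phi^2)$. For the tent this equals $\frac1{4\pi}+\frac{4\pi}3\epsilon^4<\frac12$. Composition with $x\mapsto\gamma\cdot x$ does not increase the norm. □

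### A.2 Proof of Lemma 5

Put $f_0=-G$ and $f_{z,\gamma}=-G+b_{z,\gamma}$. By Lemma 4c, these functions lie in the required unit balls. We may assume that the regret on $f_0$ is at most $\epsilon T/2$. Since $\max f_0\ge-\epsilon/2$, this gives $\mathbb E_0\sum_tG(x_t)\le\epsilon T$.

Let $V$ count the evaluations in the slab $|\gamma\cdot(x-z)|<h$. Averaging (2) shows that some pair $(z,\gamma)$ has $\mathbb E_0V\le2pT$. For this pair, the Kullback–Leibler divergence of the law of the history under $f_0$ from its law under $f_{z,\gamma}$ is at most $\epsilon^2\mathbb E_0V/2\le\frac18$. Pinsker's inequality gives

$$
\mathbb E_{z,\gamma}V\le2pT+T/4\le T/2 .
$$

Finally, $f_{z,\gamma}(z)\ge\epsilon/2$, while $f_{z,\gamma}\le0$ outside the slab. The regret is therefore at least $\epsilon T/4$. □

### A.3 Proof of the Lower Bound in Theorem 1

Write $s=s_d$. It suffices to verify (2) with $p=C\epsilon^{2+s}$. Lemma 5 then applies with $\epsilon=cT^{-1/(4+s)}$.

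For $d\le3$, take $G=0$, $\gamma=e_1$ and $z$ uniform on $\mathcal X$. Then $p=2h$ works.

For $d\ge4$, take

$$
G(x)=c\,\big(|x|^2-\tfrac14\big)^2e^{-2\pi^2|x|^2},
$$

which is admissible by Lemma 4b. Let $\gamma$ be uniform on the unit sphere and $z=\gamma/2$, so that $G(z)=0$.

Fix $x$ and put $r=\big||x|-\frac12\big|$, so that $r^2\le CG(x)$. For $h\le\frac14$, the event $|\gamma\cdot x-\frac12|<h$ is impossible unless $|x|\ge\frac14$. In that case it confines $u=\gamma\cdot x/|x|$ to an interval of length at most $8h$, on which $1-u\le4(r+h)$. The density of $u$ is proportional to $(1-u^2)^{(d-3)/2}$, and $(d-3)/2\ge2s$. The probability is thus at most

$$
Ch(r+h)^{2s}\le Ch\big(\epsilon+G(x)\big)^s\le C\epsilon^{2+s}\big(1+G(x)/\epsilon\big).\qquad\square
$$

### A.4 Proof of Lemma 6

We use two published results.

- **The Yomdin–Gromov lemma [16].** A compact semialgebraic subset of $[-1,1]^d$ of dimension at most $m$ is the union of the images of finitely many continuous maps on $[0,1]^m$ whose first and second derivatives are bounded by one in the interior. The number of maps is bounded in terms of $d$, $m$, and the number and degrees of the defining polynomials.
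- **The $\varepsilon$-net theorem [17].** For any probability measure on $\mathbb R^d$, there are $O(p^{-1}\log(2/p))$ points of its support that meet every slab of measure at least $p$.

**Reduction to the interior.** Move $y_0$ inward by $c\min(\omega,D)$ in each coordinate. It then suffices to meet the slab of half-width $\omega/2$ through a point with $G\le2D$ in one box of a dyadic cover. Rescale that box to $[-1,1]^d$. Slabs become no thinner, the derivatives of $G$ remain bounded, and now $G\ge0$ on $[-2,2]^d$.

Let $\Omega=[-1,1]^d\cap\{G\le2D\}$ and $\rho=c\sqrt D\le1$. At a point of $\Omega$, Taylor's formula gives $0\le2D-\rho|\nabla G|+C\rho^2$. Hence $|\nabla G|\le C\sqrt D$ on $\Omega$, and $G\le CD$ within distance $\rho$ of $\Omega$.

**Parametrization.** Put $m=\max(d-1,2)$. Let $S=\partial\Omega$ if $d\ge3$, and $S=\Omega$ otherwise. Every hyperplane that meets $\Omega$ meets $S$. The set $S$ is semialgebraic of bounded complexity and has dimension at most $m$.

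Parametrize $S$ by the Yomdin–Gromov lemma and substitute $\sin^2z_j$ for each parameter. This gives boundedly many periodic maps $\Phi:\mathbb R^m\to S$ with bounded Lipschitz derivatives. For one of them, $u(z)=\xi\cdot(\Phi(z)-y_0)$ has a zero $z_0$.

We claim that for $0<\sigma\le C$ the set $\{|u|\le\sigma\}$ has volume at least $c\sigma^{m/2}$ in a period. Let $a=|\nabla u(z_0)|$. If $a\le\sqrt\sigma$, the set contains a ball of radius $c\sqrt\sigma$.

Otherwise let $e=\nabla u(z_0)/a$. On the ball of radius $ca$ about $z_0$, we have $\partial_eu\in[a/2,2a]$. On the central disc of radius $c'a$ orthogonal to $e$, we have $|u|\le C(c'a)^2\le ca^2/8$ for small $c'$. Each line through this disc parallel to $e$ therefore has a zero within distance $ca/4$ of the disc. Around that zero it has a segment of length $c''\sigma/a$ on which $|u|\le\sigma$. The total volume is at least a constant times $\sigma a^{m-2}\ge\sigma^{m/2}$, proving the claim.

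**Sampling.** Choose $\Phi$ uniformly from the list, $z$ uniformly in a period, and $v$ uniformly in the unit ball. The point $\Phi(z)+\rho v$ lies in $\{G\le CD\}$. Take $\sigma=\max(\rho,\omega)/4$. Given $|u(z)|\le\sigma$, the probability that $|u(z)+\rho\,\xi\cdot v|\le\omega/2$ is at least $c\omega/\sigma$. Every required slab thus has measure at least

$$
c\,\omega\,\sigma^{m/2-1}\ge c\,\omega D^{(m-2)/4}=c\,\omega D^{s_d}.
$$

Apply the $\varepsilon$-net theorem and take the union over the boxes. □

### A.5 Proof of the Upper Bound in Theorem 1

For $d\ge7$ the bound follows from Theorem 2a, proved in A.6. Let $d\le6$ and $s=s_d$. By Lemma 4a, $f=P+\phi(\gamma\cdot x)$ with $P$ smooth and $\phi$ Hölder of order $\frac12$.

**Measurements and phases.** A value $f(x)$, or an integral $\int f\psi$ with $\|\psi\|_1\le C$, can be *measured* to accuracy $t\le1$ with $O(t^{-2}\log T)$ evaluations and failure probability $T^{-2}$. For an integral, sample from the density proportional to $|\psi|$. The policy is stopped at time $T$, so at most $T$ measurements are started. Failures contribute $O(1)$ to the regret, and we assume that none occurs.

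The policy runs in phases. A phase with parameter $\Delta$ starts from a number $\hat M$ with $|\hat M-\max f|\le\Delta$. It produces such a number for $\Delta/2$, together with a point of gap at most $\Delta/2$. We start with $\hat M=0$ and a constant $\Delta$, and halve $\Delta$ until $\Delta\le\epsilon:=T^{-1/(4+s)}$. The last point is then played until time $T$.

Fix a small constant $\kappa\in(0,1)$. Within a phase, a *graded query* at $x$ measures $f(x)$ to accuracies $t=1,\frac12,\dots$. It stops when the estimate $v$ satisfies $t\le\frac\kappa8(\hat M+2\Delta-v)$. With $g=\operatorname{gap}(x)$, we have

$$
\Delta+g-t\le\hat M+2\Delta-v\le3\Delta+g+t .
$$

So the query stops with $c(\Delta+g)\le t\le\kappa(\Delta+g)/2$. It returns an interval of length at most $\kappa(\Delta+g)$ containing $f(x)$, and it incurs regret $O(\Delta^{-1}\log T)$.

We now describe one phase. Put $\delta=\Delta/\log^2T$ and $L=T^{\eta/(3d)}$, and fix an integer $m\ge3d/\eta$.

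**Step 1: remove the smooth part.** Take a dyadic cover of $\mathcal X$ with $\zeta=T^{-3}$. One of its boxes contains a point $x^*$ of gap at most $\delta$. Rescale each box to $[-1,1]^d$.

Let $K$ be a fixed smooth compactly supported function with integral one and vanishing moments of orders $1,\dots,m-1$. Put $\bar f=f*L^dK(L\,\cdot)$. Convolution preserves functions of a single linear form. Hence $f-\bar f$ is such a function, still Hölder of order $\frac12$, up to an error $O(L^{-m})=O(1/T)$. Also $|\partial^\beta\bar f|\le CL^{|\beta|}$ for $|\beta|\le m$.

Cover each box by $O(L^{2d})$ balls of radius $L^{-2}$ centered in the box, called *cells*. Rescale each cell to the unit ball. On $|x|\le\sqrt d$, which is still inside the domain, $\bar f$ is within $O(L^{-m})$ of its Taylor polynomial of degree $m-1$. The coefficients of that polynomial are integrals $\int f\psi$ with $\|\psi\|_1\le C$. Measure them to accuracy $c\delta$.

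In each cell we now know a polynomial $\hat P$ of bounded degree, with bounded coefficients, such that $r=f-\hat P$ satisfies

$$
|r(x)-\phi(\gamma\cdot x)|\le\delta\qquad(|x|\le\sqrt d). \tag{3}
$$

Here $\gamma$ is a new unknown unit vector, and the new $\phi$ has a bounded Hölder constant.

**Step 2: search thin windows.** In each cell, maintain a unit vector $u$ and a dyadic number $\theta$ with $|\gamma-(\gamma\cdot u)u|\le\theta$. Initially $\theta=1$ and $u$ is arbitrary.

Choose orthonormal coordinates with $u=e_1$. Cut $[-1,1]^d$ perpendicular to $u$ into $1/\theta$ equal *windows*, and stretch each window onto $[-1,1]^d$. In the window coordinates $y$, the function $\hat P$ still has bounded coefficients, and $r$ is within $\delta$ of $\phi(c_W+\xi\cdot y)$, where

$$
\xi=(\theta\gamma_1,\gamma_2,\dots,\gamma_d),\qquad\theta\le|\xi|\le\sqrt2\,\theta .
$$

In a window $W$, let $y_W$ maximize $\hat P$ and put $G=\hat P(y_W)-\hat P$. Apply Lemma 6 with $\omega=\delta^2/\theta$ and $D=\Delta,2\Delta,\dots$, up to the first value at least $\max_WG$. Let $Y_W$ be the union of the resulting sets and $\{y_W\}$. For every $y^*\in W$ there is then a point $y\in Y_W$ with

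$$
G(y)\le C\big(\Delta+G(y^*)\big),\qquad|r(y)-r(y^*)|\le C\delta. \tag{4}
$$

Over all windows of the cell, these sets have $\widetilde O(\Delta^{-2-s})$ points. Make a graded query at each one and subtract $\hat P$ to obtain an interval for $r$. Call $y\in Y_W$ a *witness* if its interval is at distance at least $\Delta/20$ from that of $y_W$.

If there is no witness, the cell is finished. Otherwise Step 3 halves $\theta$, and Step 2 is repeated. A witness forces $\Delta/20\le C\sqrt\theta+2\delta$. Thus $\theta\ge c\Delta^2$ throughout, so $\omega\le1$ and there are $O(\log T)$ repetitions.

**Step 3: use a witness to improve the direction.** Work in the coordinates of a window with a witness $y$. Let $V$ have a fixed smooth density supported in the open cube. For $z\in\{y,y_W\}$, let $K_t^z$ be the density of $z+t(V-z)$. Differentiation in $t$ gives

$$
K^z_{t/2}-K^z_t=\operatorname{div}\chi^z_t,\qquad\chi^z_t(x)=(x-z)\int_{t/2}^tK^z_\lambda(x)\,\frac{d\lambda}\lambda .
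$$

Every component $\chi$ of $\chi_t^z$ is supported inside the window and satisfies $\|\nabla\chi\|_1\le C$.

The density $K_1^z$ does not depend on $z$, and $\int rK_t^z=r(z)+O(\delta)$ for $t\le\delta^2$. Telescope over dyadic $t$ and use $|r(y)-r(y_W)|\ge\Delta/20$. It follows that one of the $O(\log T)$ vectors $\int r\nabla\chi$ has length at least $c\Delta/\log T$.

Each of these vectors is within $C\delta$ of a multiple of $\xi$. Indeed, a function of $\xi\cdot x$ integrates to zero against $\partial_e\chi$ whenever $e\perp\xi$. Measure all the vectors to accuracy $\delta$ and normalize the longest estimate. The resulting unit vector $\hat\xi$ is within $O(1/\log T)\le\frac1{10}$ of $\pm\xi/|\xi|$.

Let $A=\operatorname{diag}(1/\theta,1,\dots,1)$, so that $A\xi=\gamma$. Then

$$
|A\hat\xi\wedge\gamma|\le\theta^{-1}|\hat\xi\wedge\xi|\le\frac{\sqrt2}{10},\qquad|A\hat\xi|\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)\theta^{-1}.
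$$

Hence $u=A\hat\xi/|A\hat\xi|$ satisfies the invariant of Step 2 with $\theta/2$.

**Step 4: conclude when no witness remains.** Consider the final windows of a cell containing $x^*$, and let $W$ be one that contains $x^*$. Put $g=\operatorname{gap}(y_W)$ and $G^*=G(x^*)$. Then

$$
r(x^*)-r(y_W)\ge g+G^*-\delta .
$$

The point $y$ that (4) assigns to $x^*$ has gap at most $C(\Delta+G^*)$. Since it is not a witness,

$$
g+G^*\le C\delta+\Delta/20+C\kappa(\Delta+g+G^*),
$$

where $C$ does not depend on $\kappa$. For small $\kappa$ and large $T$, this gives $g\le\Delta/10$.

Among the final points $y_W$ of all cells, return the one whose interval for $f$ has the largest lower endpoint. Take that endpoint as the new $\hat M$. It lies in $[\max f-\Delta/2,\max f]$, and the returned point has gap at most $\Delta/2$.

**Regret.** There are $\widetilde O(L^{2d})$ cells. In each, the graded queries cost $\widetilde O(\Delta^{-3-s})$ and the other measurements cost $\widetilde O(\Delta^{-2})$. Summing over phases, the total regret is

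$$
\widetilde O\big(L^{2d}\epsilon^{-3-s}\big)+\epsilon T\le CT^{\alpha_d+\eta}.\qquad\square
$$

### A.6 Proof of Theorem 2a

The policy explores and then commits. The estimator adapts the commuting smoothers of [13] to modulated terms and to the boundary of the cube.

Let $T$ be large, and put $N=\lceil T^{4/5}\rceil$, $h=T^{-2/5}$, $\zeta=h/F$ and $\ell=\log(FT)$. Draw $N$ independent evaluation points from the density $\varpi(x)\propto\prod_j(\zeta+\frac12-|x_j|)^{-1}$.

By Lemma 4a, a difference $g$ of two members of the class is a sum of $J=4(Q_g+Q_c)$ terms $g_l=a_le^{2\pi i\mu_l\cdot x}$. Round the frequencies and directions to $\tilde\mu_l$ and $\tilde\gamma_l$ in fixed $h$-nets. Fix $x$ with $\delta_j:=\frac12-|x_j|\ge\zeta$ for all $j$, and let $B=\prod_j[-\delta_j/J,\delta_j/J]$. Define functions $\beta_l$ as follows.

- For a Cauchy term, $\beta_l$ is the uniform density on $\{v\in B:|\tilde\gamma_l\cdot v|\le h\}$. This set has volume at least $ch|B|$, because a bounded linear form of a uniform point of $B$ is symmetric and unimodal.
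- For a Gaussian term, $\beta_l$ is a fixed bounded function with integral one and vanishing moments of orders $1,\dots,d-1$, rescaled to $h^{1/d}B$.

Put $\psi_l(v)=\beta_l(v)e^{-2\pi i\tilde\mu_l\cdot v}$. In both cases $\|\psi_l\|_1\le C$ and $\|\psi_l\|_\infty\le C/(h|B|)$, and

$$
\sup_{z\in\mathbb R^d}\Big|g_l(z)-\int g_l(z+v)\psi_l(v)\,dv\Big|\le C\sqrt h .
$$

With $\mathbf 1$ denoting the unit mass at the origin, define

$$
\psi=\operatorname{Re}\big[\mathbf 1-(\mathbf 1-\psi_1)*\cdots*(\mathbf 1-\psi_J)\big].
$$

The unit masses cancel. So $\psi$ is a function supported in $JB$ that satisfies the same two norm bounds. Convolutions commute, and the $l$th factor reduces $g_l$ to $O(\sqrt h)$. Since $g$ is real, it follows that

$$
\Big|g(x)-\int g(x+v)\psi(v)\,dv\Big|\le C\sqrt h. \tag{5}
$$

On $x+JB\subset\mathcal X$ we have $\varpi\ge c/(|B|\ell^d)$. The importance weight $\psi(\cdot-x)/\varpi$ is therefore bounded by $C\ell^d/h$, and its mean absolute value is at most $C$.

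Let $x$ range over a $\zeta$-net of the admissible points, and let the rounded parameters range over their nets. This gives at most $(FT)^C$ integrals of $f$. We may assume $\ell^{d+1}\le hN$, since otherwise the theorem is trivial. By Bernstein's inequality, with probability at least $1-1/T$, all the importance-weighted estimates have error at most

$$
E=C\sqrt{\ell^{d+1}/(hN)}.
$$

Choose $\hat f$ in the class that matches all the estimates to within $2E$, from a fixed countable uniformly dense subset. Apply (5) to $g=f-\hat f$. Every point of $\mathcal X$ is within $C\zeta$ of the net, and $g$ varies by at most $C\sqrt h$ over that distance. Hence

$$
\|f-\hat f\|_\infty\le C(\sqrt h+E)\le CT^{-1/5}\ell^{(d+1)/2}.
$$

Play a maximizer of $\hat f$ in the remaining rounds. The exploration itself costs $O(N)$. □

### A.7 Proof of Lemma 7

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Put $M=n^2$ and $B=\lceil N^{1/(2M)}\rceil$, so that $B^{-2M}\ge c/N$.

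**Testing closeness to an integer.** For an integer $1\le k\le N^C$, define

$$
W_k(x)=\sum_{j=0}^J\sin^{2M}\!\big(\pi\min(B^j,k)\,x\big),\qquad J=\lceil\log_Bk\rceil=O(1).
$$

Then

$$
W_k(x)\le C(k\langle x\rangle)^{2M},\qquad W_k(x)<B^{-2M}\ \Longrightarrow\ \langle x\rangle<\frac1{2k}. \tag{6}
$$

The first claim is immediate. For the second, take $|x|\le\frac12$ and put $x_j=\min(B^j,k)x$. The hypothesis gives $\langle x_j\rangle<1/(2B)$ for all $j$. If $|x_j|<1/(2B)$, then $|x_{j+1}|<\frac12$, so $|x_{j+1}|=\langle x_{j+1}\rangle<1/(2B)$. Induction gives $|kx|<1/(2B)$.

**Testing membership in a box.** Let $A\in\{N,N^2\}$. Choose distinct primes $p_0,\dots,p_{n-1}\in[N^{4n},2^nN^{4n}]$, with product $\Pi$. Choose integers $c_j$, not divisible by $p_j$, with $|c_j/p_j-\vartheta^j/A^2|\le1/p_j$. Put $[a]=\sum_ja_jc_j/p_j$. Then

$$
\big|[a]-a/A^2\big|\le nN^{3-4n}\qquad\text{when }\|a\|\le N^3. \tag{7}
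$$

By the Chinese remainder theorem there are integers $0\le\xi_j<\Pi$ with $\xi_j[a]\equiv a_j/p_j\pmod1$ for all $a$. Moreover, every element of $\Pi^{-1}\mathbb Z$ is congruent modulo one to some $[a]$ with $|a_j|<p_j/2$ for all $j$. Set

$$
U_A(x)=W_\Pi(\Pi x)+\sum_jW_{k_j}(\xi_jx),\qquad k_j=\lceil p_j/(HA)\rceil .
$$

If $\|a\|\le CA$, then (6) gives $U_A([a])\le CH^{-2M}=CN^{-2n}$.

Conversely, suppose $|x|\le\frac12$ and $U_A(x)<B^{-2M}$. By (6), $|x-x_0|\le\Pi^{-2}$ for some $x_0\equiv[a]\pmod1$ with $|a_j|<p_j/2$. Applying (6) again gives $|a_j|/p_j\le1/(2k_j)+1/\Pi$, so $\|a\|\le HA$. By (7), $|[a]|<\frac14$, which forces $x_0=[a]$. Thus

$$
|x-[a]|\le\Pi^{-2},\qquad\|a\|\le HA. \tag{8}
$$

**Testing the trace equation.** Evaluate the degree-$M$ Taylor polynomial of $\arcsin/(2\pi)$ at $\sin2\pi x$. This gives a $1$-periodic trigonometric polynomial $\lambda$ with $\lambda(x)=x+O(|x|^M)$ near zero. Put

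$$
e_j=\lfloor p_j/N^4\rfloor,\qquad R_{A,j}(x)=(p_j/e_j)\,\lambda(e_j\xi_jx).
$$

The coefficients of $R_{A,j}$ are $O(N^4)$. Under (8), the argument $e_j\xi_jx$ is congruent to $e_j(a_j/p_j+O(1/\Pi))=O(1/N)$. Therefore $R_{A,j}(x)=a_j+O(N^{4-M})$.

The quantity $\operatorname{Tr}(b-a^2)$ is a fixed quadratic polynomial with integer coefficients in the coordinates of $a$ and $b$. Substitute $R_{N,j}(x_1)$ for $a_j$ and $R_{N^2,j}(x_2)$ for $b_j$, and call the result $\Psi(x)$. Its coefficients are $O(N^8)$. If $x_1$ and $x_2$ satisfy (8) for $(a,N)$ and $(b,N^2)$ respectively, then

$$
\Psi(x)=\operatorname{Tr}(b-a^2)+O(N^{7-M}). \tag{9}
$$

Define

$$
G_0(x)=U_N(x_1)+U_{N^2}(x_2)+N^{-16}\Psi(x)^2 .
$$

This function has boundedly many terms, bounded coefficients and frequencies $O(\Pi^2)=O(N^{8n^2})$.

Part a) holds at the points $([a],[b])$, by (7), (9) and the bound on $U_A([a])$. For b), the hypothesis implies (8) in both coordinates and $|\Psi(x)|<\frac12$. By (9), the integer $\operatorname{Tr}(b-a^2)$ is zero, so $(a,b)\in Z^+$. The distance bound follows from (7) and (8). □

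### A.8 Proof of Theorem 2b

For large $N$ we have $Z\subset Z^+$. Also $|Z|\ge cN^{3n-2}$, because the elements of trace zero form a lattice of rank $n-1$.

For $i=(a,b)\in Z$, let $L_i$ be the line through $z(i)$ with slope $2a/N^2$. We reproduce the separation argument of [14]. For $i'=(a',b')\in Z^+$, the vertical displacement of $z(i')$ from $L_i$ is $\beta/N^4$, where

$$
\beta=b'-b-2a(a'-a),\qquad\operatorname{Tr}\beta=\operatorname{Tr}\big((a'-a)^2\big).
$$

Since all conjugates are real, $\beta=0$ forces $a'=a$ and then $b'=b$. A nonzero $\beta$ has field norm at least one in absolute value, and its conjugates are $O(HN^2)$. Hence $|\beta|\ge c(HN^2)^{1-n}$, and

$$
\operatorname{dist}\big(z(i'),L_i\big)\ge cN^{-2n-3}\qquad(i'\ne i). \tag{10}
$$

Take $G(x)=c\,e^{-2\pi^2|x|^2}G_0(x_1,x_2)$. By Lemma 4b, it has squared norm at most $\frac12$ for a Gaussian mixture with a bounded number $Q$ of components. Put $h=N^{-2n-4}$ and $\epsilon=\sqrt{h/2}$.

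Choose $i$ uniformly in $Z$. Let $z$ be the point given by Lemma 7a, and let $\gamma$ be a unit normal to $L_i$. Pad both with zeros if $d>2$. Then $G(z)\le CN^{-2n}\le\epsilon/2$. In the first two coordinates, the slab $|\gamma\cdot(x-z)|<h$ lies within $2h$ of $L_i$. We check (2) in two cases.

- If $G_0(x_1,x_2)<N^{-16}/4$, then $(x_1,x_2)$ is within $h$ of some $z(i')$ with $i'\in Z^+$. By (10), only the slab with $i=i'$ can contain $x$. The probability is at most $1/|Z|$.
- Otherwise $G(x)/\epsilon\ge cN^{n-14}$. By (10), slabs with the same slope are disjoint, and there are $(2N+1)^n$ slopes. The probability is at most $CN^n/|Z|$.

Thus (2) holds with $p=CN^{16-3n}$, and $Tp\epsilon^2\le CTN^{12-5n}$. Take $N=\lceil C'T^{1/(5n-12)}\rceil$ with $C'$ large. Lemma 5 gives regret at least

$$
c\,T^{\,1-\frac{n+2}{5n-12}},
$$

and all frequencies are at most $T^{3n}$ for large $T$. The exponent tends to $4/5$ as $n\to\infty$. Fix $n$ so that it exceeds $4/5-\eta$. □

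### A.9 Proof of Proposition 3

a) By Theorem 1 of [4], regret $\sqrt{T\Gamma_T}$ is attainable on the unit ball of a known bounded kernel on a finite domain, up to logarithms in $T$ and in the size of the domain. By Lemma 4a, a grid of mesh $((F+1)T)^{-2}$ suffices. It remains to bound $\Gamma_T$, the maximum of $\frac12\log\det(I+K)$ over $T$-point kernel matrices $K$.

This log-determinant is subadditive in $K$. It does not increase when $K$ is multiplied on both sides by a diagonal contraction. So $\Gamma_T$ is at most twice the sum of the information gains of the envelopes.

A Gaussian envelope contributes $O(\log^{d+1}T)$ by Theorem 5 of [3]. A Cauchy envelope is an Ornstein–Uhlenbeck process in the scalar $\gamma\cdot x$. Condition on its values at $m$ equally spaced points. These values account for information at most $\frac m2\log(1+T)$. The remaining variances are $O(1/m)$ and account for $O(T/m)$. Taking $m=\lceil\sqrt T\rceil$ gives $\Gamma_T=\widetilde O(\sqrt T)$.

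b) Every linear form attains its whole range over $\mathcal X$ on one of the main diagonals. So $\phi(\gamma\cdot x)$ attains its maximum on their union. Discretize the diagonals with mesh $T^{-1/2}$, which gives $m=O(\sqrt T)$ arms and discretization regret $O(T^{3/4})$. The MOSS policy has regret $O(\sqrt{mT}+m)=O(T^{3/4})$ on these arms [18, Theorem 9.1].

The lower bound is the case $G=0$, $\gamma=e_1$ of A.3, which is valid in every dimension. □
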